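# Estimation of the Information Bottleneck Curve from Repeated Labels: A Lower Bound That Is Tight for Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapping-approach estimator (MA-IB) of Chen et al. uses $n$ inputs and $l$ labels for each input. This paper studies how well the whole information bottleneck curve can be estimated from such data, when the label takes $K$ values and the source is otherwise arbitrary. With an unrestricted network and unlimited inputs and latent samples, MA-IB has worst-case bias of order $\log(1+K/l)$. Every estimator has worst-case error at least of order $\log(1+K^2/(ld))$, where $d=\min\{l,\max(K,\log n)\}$. A debiased MA-IB loss, optimized exactly, attains this bound whenever $n\ge\binom{l+K-1}{l}^8$. All constants in these bounds are absolute. Thus, with unlimited inputs, accuracy $\varepsilon\le1$ takes $\Theta(K/\sqrt\varepsilon)$ labels per input, whereas MA-IB takes $\Theta(K/\varepsilon)$.

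**Index Terms.** Information bottleneck, mapping approach, minimax lower bound, repeated labels.

## I. Introduction

The information bottleneck (IB) curve $I(R)$ gives the largest information about a label $Y$ that a representation of $X$ can retain at rate $R$ [1]. Chen, Wu, Xu, Zhang and Wu [2] estimate it with a neural network, building on the mapping approach of Rose [3] and on neural rate-distortion estimation [4]; see [5] for a survey. A distinctive feature of their MA-IB algorithm is that it draws $l$ labels for each of $n$ inputs and replaces $P_{Y|X=x}$ by the histogram of these labels. Their analysis concerns consistency at a fixed multiplier $\beta$. It does not say how many labels the curve requires, or whether the histogram is the best use of them.

Earlier work does not answer these questions either. The finite-sample IB bounds of [6], [7] treat a finite input alphabet with one label per draw. With repeated labels, the data reveal only the first $l$ moments of the random vector $P_{Y|X}(\cdot|X)$. For binary labels and enough inputs, its law can be learned in Wasserstein distance at the optimal rate $(l\min\{l,\log n\})^{-1/2}$ [8], [9]; smooth laws are treated in [10]. By continuity, this gives the same rate for the IB curve up to a logarithm. Moments have also been used for conditional entropy and for $I(X;Y)$, the final height of the curve [11], [12]. These quantities are averages of one fixed function, while the rest of the curve involves an optimization over encoders.

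This paper determines the minimax error of the curve for large $n$, including its dependence on the number $K$ of label values. No regularity of $x\mapsto P_{Y|X=x}$ is assumed. For $n\ge\binom{l+K-1}{l}^8$, the error is of order

$$\log\Big(1+\frac{K^2}{l\,\min\{l,\log n\}}\Big).$$

For binary labels this is the square of the Wasserstein rate. The worst-case limiting bias of MA-IB is of order $\log(1+K/l)$. Hence, for $l\ge K$, its bias $K/l$ can be reduced to $(K/l)^2$ and no further.

The lower bound compares a source with one that has the same moments but few posterior values, and is therefore easy to compress. The upper bounds rest on a maximum principle. It shows that the optimal MA-IB value changes with the *variance* of a certain label noise, uniformly in $\beta$, although the loss of a fixed network can change with its standard deviation.

Section II fixes the model. Section III proves the stability result and finds the bias of MA-IB. Section IV gives the lower bounds, Section V gives the matching estimator, and Section VI concludes.

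## II. Preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Throughout, $K\ge2$ and $n,l\ge1$.

Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\mu$ be the law of the posterior $p=P_{Y|X}(\cdot|X)\in\Delta$. The IB curve is

$$I_\mu(R)=\sup\{I(T;Y):\ Y\leftrightarrow X\leftrightarrow T,\ I(X;T)\le R\}.$$

It depends only on $\mu$. Indeed, replacing $P_{T|X}$ by $P_{T|p}$ preserves the law of $(T,Y)$ and does not increase the rate.

As in [2], the data are i.i.d. inputs $x_1,\dots,x_n$, each with $l$ conditionally i.i.d. labels. The minimax error is

$$\mathcal E(n,l,K)=\inf_{\hat I}\ \sup_{P_{XY}}\ E\sup_{R>0}|\hat I(R)-I_\mu(R)|.$$

Here $X$ takes values in $[0,1]$, and the estimator sees both inputs and labels. The upper bounds below use only the labels, so they hold for any input space.

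Write $\hat p_i\in\Delta$ for the normalized label histogram of $x_i$, $\mu_l$ for its law, and $\hat\mu$ for the empirical law of $\hat p_1,\dots,\hat p_n$. The number of possible histograms and the effective number of moments are

$$M=\binom{l+K-1}{l},\qquad d=\min\{l,\max(K,\log n)\}.$$

For $\beta>0$ and $r_1,\dots,r_m\in(0,\infty)^K$, define

$$\phi(v)=1+\frac1\beta\log\Big(\frac1m\sum_{j=1}^m e^{\beta\sum_y(v_y\log r_{jy}-r_{jy})}\Big),\qquad v\in\mathbb R^K. \tag{1}$$

This function is smooth, convex and Lipschitz. Let $\mathcal F_\beta$ be the set of all such functions, with $m$ arbitrary, and put

$$\Psi_\beta(\mu)=\sup_{\phi\in\mathcal F_\beta}\int\phi\,d\mu .$$

Let $\mathcal F_{\beta,\eta}$ be the subset in which every $r_j$ lies in $\Delta$ and has all entries at least $\eta$. Its members satisfy

$$\phi(0)=0,\qquad |\phi(v)-\phi(v')|\le\log(1/\eta)\,\|v-v'\|_1. \tag{2}$$

**Lemma 1.** *For every probability measure $\mu$ on $\Delta$ and every $R>0$,*

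$$\Psi_\beta(\mu)=-\inf_T\{H(Y|T)+I(X;T)/\beta\}, \tag{3}$$

$$I_\mu(R)=-\Psi_1(\mu)+\inf_{\beta>0}\{\Psi_\beta(\mu)+R/\beta\}. \tag{4}$$

*For $0<\eta\le1/(2K)$, restricting the supremum in $\Psi_\beta(\mu)$ to $\mathcal F_{\beta,\eta}$ lowers it by at most $2K\eta$.*

*Proof.* The dual form of [2, Sec. III] states that

$$\inf_T\{I(X;T)+\beta H(Y|T)\}=\inf_Q\Big\{-\int\log\Big(\int\prod_y r_y^{\beta p_y}\,dQ(r)\Big)d\mu(p)\Big\},$$

where $Q$ ranges over probability measures on $\Delta$. Both inequalities follow from the Gibbs variational principle. Given $T$, take $Q$ to be the law of $P_{Y|T}$. Given $Q$, take the Gibbs encoder.

Replacing $r$ by $(1-K\eta)r+\eta\mathbf 1$ raises the right-hand objective by at most $-\beta\log(1-K\eta)\le2\beta K\eta$. The integrand is then positive and continuous, so $Q$ can be approximated by uniform laws on finite lists. Finally, for $v\in\Delta$, dividing $r_j$ by its sum $s$ raises the $j$th exponent in (1) by $\beta(s-1-\log s)\ge0$. Unnormalized vectors therefore give nothing more. This proves (3) and the last assertion.

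Data processing gives $\Psi_1(\mu)=-H(Y)$. The curve is bounded, nondecreasing and, by time sharing, concave. It is therefore the infimum of the lines of positive slope above it, which is (4). ∎

If $r_j=r_\theta(\cdot|z_j)$ are the network outputs at the $m$ latent samples, the MA-IB loss of [2] is exactly $-\beta\int\phi\,d\hat\mu$. For an unrestricted network, its infimum tends to $-\beta\Psi_\beta(\mu_l)$ as $m\to\infty$ and then $n\to\infty$, by Lemma 1 and (2). The curve that MA-IB targets is thus $I_{\mu_l}$. We call $I_{\mu_l}-I_\mu$ its *limiting bias*.

## III. Stability of the MA-IB Model under Label Noise

This section bounds the effect of a continuous model of label noise and then deduces the limiting bias.

### A. A Maximum Principle

Let $\mathsf P_t$ be the transition kernel of the Feller diffusion $dV=\sqrt{2V}\,dB$ on $[0,\infty)$. This process is a martingale with generator $v\,\partial_v^2$, and [13, Ch. XI]

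$$\int e^{-\lambda v}\,\mathsf P_t(a,dv)=\exp\Big(-\frac{\lambda a}{1+\lambda t}\Big). \tag{5}$$

For $\mathbf t\in[0,\infty)^K$, write $\mathsf P_{\mathbf t}=\mathsf P_{t_1}\otimes\dots\otimes\mathsf P_{t_K}$.

**Theorem 1 (Stability).** *For every probability measure $\mu$ on $\Delta$, every $\beta>0$ and every $\phi\in\mathcal F_\beta$,*

$$\int\mathsf P_{\mathbf t}\phi\,d\mu\le\Psi_\beta(\mu)+2\sum_y t_y .$$

*Proof.* Fix $m$, and write $\phi_u$ for (1) with $u_{jy}=\log r_{jy}$. Let $\pi_j$ be the $j$th summand in (1) divided by the whole sum. Differentiation gives

$$\partial_{v_y}^2\phi_u=\beta\sum_{i<j}\pi_i\pi_j(u_{iy}-u_{jy})^2,$$

$$\partial_{u_{jy}}^2\phi_u=\beta\pi_j(1-\pi_j)(v_y-r_{jy})^2-\pi_jr_{jy}.$$

For $v_y>0$, we have $(u_{iy}-u_{jy})^2\le2\log^2(v_y/r_{iy})+2\log^2(v_y/r_{jy})$. Also $a\log^2(a/b)\le(a-b)^2/b$, since the logarithmic mean is at least the geometric mean. Hence

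$$v_y\,\partial_{v_y}^2\phi_u\le2\beta\sum_j\pi_j(1-\pi_j)\frac{(v_y-r_{jy})^2}{r_{jy}}=2+2\sum_j\frac{\partial_{u_{jy}}^2\phi_u}{r_{jy}}. \tag{6}$$

This also holds at $v_y=0$.

Set $U(s,u)=\int\mathsf P_{s\mathbf t}\phi_u\,d\mu$ for $0\le s\le1$. Locally uniformly in $u$, the derivatives of $\phi_u$ grow at most polynomially in $v$, and all moments of the diffusion are bounded for $s\le1$. So $U$ is continuous, $C^1$ in $s$ and $C^2$ in $u$. Itô's formula and (6) yield

$$\partial_sU\le2\sum_yt_y\Big(1+\sum_je^{-u_{jy}}\partial_{u_{jy}}^2U\Big). \tag{7}$$

Moreover, $U$ is bounded above, because $\phi_u(v)\le1+\sum_y(v_y\log v_y-v_y)$.

Let $\Gamma(u)=\sum_{j,y}(e^{u_{jy}}-u_{jy})$, which is positive and tends to infinity with $|u|$. Fix $\epsilon>0$ and $\kappa>2(1+m\epsilon)\sum_yt_y$. The function $U(s,u)-\epsilon\Gamma(u)-\kappa s$ attains its maximum on $[0,1]\times\mathbb R^{mK}$. At a maximizer, $e^{-u_{jy}}\partial_{u_{jy}}^2U\le\epsilon$ for all $j,y$. If $s>0$ there, then also $\partial_sU\ge\kappa$, contradicting (7).

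The maximum is therefore attained at $s=0$. Thus $U(1,u)\le\Psi_\beta(\mu)+\kappa+\epsilon\Gamma(u)$ for every $u$. Let $\epsilon\to0$ and $\kappa\to2\sum_yt_y$. ∎

**Remark 1.** One cannot replace $\Psi_\beta(\mu)$ by $\int\phi\,d\mu$. When $\beta$ is large and $\mu$ has an atom on a decision boundary of $\phi$, the increase can be of order $\sqrt t$. The proof uses the second-order optimality condition for the codewords, which is the kind of condition that locates cluster splitting in deterministic annealing [14].

### B. The Limiting Bias of MA-IB

Labels can simulate the diffusion. Let $Y_1,Y_2,\dots$ be i.i.d. with law $p$. Independently, let $N$ be Poisson with mean $l/2$, and let $\xi_1,\xi_2,\dots$ be i.i.d. exponential with mean one. With $e_y$ the $y$th unit vector, put

$$t=2/l,\qquad V=t\sum_{k\le N}\xi_k\,e_{Y_k}. \tag{8}$$

By Poisson splitting and (5), $V$ has law $\mathsf P_t^{\otimes K}(p,\cdot)$. It uses more than $l$ labels only when $N>l$, and the Chernoff bound gives

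$$E\big[\|V\|_1\mathbf 1_{N>l}\big]=t\,E[N\mathbf 1_{N>l}]=\Pr(N\ge l)\le e^{-l/6}. \tag{9}$$

**Theorem 2 (Bias of MA-IB).** *For all $\mu$ and $\beta$,*

$$0\le\Psi_\beta(\mu_l)-\Psi_\beta(\mu)\le C\log(1+K/l). \tag{10}$$

*Moreover, $I_{\mu_l}\ge I_\mu$ and*

$$\sup_\mu\ \sup_{R>0}\,[I_{\mu_l}(R)-I_\mu(R)]\asymp\log(1+K/l).$$

*Proof.* The first inequality in (10) is Jensen's. For the second, consider two cases.

Suppose $l\ge K$. Take $\eta=1/(2l)$ and $\phi\in\mathcal F_{\beta,\eta}$. Put $N'=\min(N,l)$ and $V'=(EN')^{-1}\sum_{k\le N'}\xi_ke_{Y_k}$. Exchangeability gives $E[V'|\hat p]=\hat p$. By (9),

$$E\|V-V'\|_1\le2t\,E(N-N')\le2e^{-l/6}.$$

Jensen's inequality, (2) and Theorem 1 now give

$$E\phi(\hat p)\le E\phi(V')\le\Psi_\beta(\mu)+4K/l+2e^{-l/6}\log(2l).$$

Removing the restriction to $\mathcal F_{\beta,\eta}$ costs at most $K/l$. This proves (10) for $l\ge K$.

Suppose $l<K$. Let $T$ be any representation of $\hat p$. Let $\hat Y$ be drawn from $\hat p$, and let $Y$ be a fresh label drawn from $p$. Since $I(p;T)\le I(\hat p;T)$, it suffices by (3) to bound $H(Y|T)-H(\hat Y|T)$.

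Put $r_y=\frac12E[\hat p_y|T]+\frac1{2K}$ and $b_y=p_y+1/l$. We have

$$H(Y|T)\le-E\sum_yp_y\log r_y,\qquad H(\hat Y|T)\ge-E\sum_y\hat p_y\log(2r_y).$$

Using $E[\hat p|p]=p$ and $\log z\le\sqrt z$, we obtain

$$\begin{aligned}H(Y|T)-H(\hat Y|T)&\le\log2+E\sum_y(\hat p_y-p_y)\log\frac{r_y}{b_y}\\&\le\log2+E\sum_y\hat p_y\sqrt{r_y/b_y}+E\sum_y(p_y-\hat p_y)_+\log(2Kb_y).\end{aligned}$$

The first expectation on the last line is at most $1$, by Cauchy–Schwarz and $E[\hat p_y^2|p]\le p_yb_y$. For the second, use

$$E[(p_y-\hat p_y)_+|p]\le\min\{p_y,\sqrt{p_y/l}\},\qquad\log(2Kb_y)\le\log(2K/l)+\sqrt{lp_y}.$$

The total is at most $2+\log(4K/l)$, which completes (10). The sources $\mu$ and $\mu_l$ have the same $H(Y)$, so (4) transfers both bounds to the curves.

For sharpness, let $Y$ be uniform and independent of $X$. Then $I_\mu=0$, while $I_{\mu_l}(\log M)=E\,D(\hat p\|p)$. If $l\le K/2$, this is at least $\log(K/l)$, because $\hat p$ has at most $l$ nonzero entries. Otherwise, each centered label count has variance $s^2=l(K-1)/K^2\ge1/4$ and fourth moment at most $3s^4+s^2\le7s^4$. By Hölder's inequality its mean absolute value is at least $s/\sqrt7$. Pinsker's inequality then gives $E\,D(\hat p\|p)\ge(K-1)/(14l)$. ∎

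## IV. Lower Bounds for Arbitrary Estimators

This section uses Le Cam's method with moment matching, as in [8], [9], [15]. The first lemma shows that seeing the inputs does not help. The second is the Carathéodory argument behind Tchakaloff's cubature theorem [16], read as a statement about compression.

### A. Indistinguishable Sources

**Lemma 2.** *Suppose the laws of $(Y_1,\dots,Y_l)$ under $\mu$ and $\nu$ are within total variation $1/(4n)$. Then, for each $R$, every estimator of $I(R)$ has worst-case expected error at least $|I_\mu(R)-I_\nu(R)|/4$.*

*Proof.* Let $X$ be uniform on $[0,1)$, and let $\varphi$ push this law forward to $\mu$. Put $B=4n^2$, draw independent uniform shifts $U_0,\dots,U_{B-1}$, and set

$$P_{Y|X=x}=\varphi\big((Bx+U_{\lfloor Bx\rfloor})\bmod1\big).$$

For every choice of shifts, the posterior has law $\mu$. With probability at least $1-n^2/(2B)$, the integers $\lfloor Bx_i\rfloor$ are distinct. Given such inputs, averaging over the shifts makes the posteriors i.i.d. with law $\mu$.

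Do the same for $\nu$. The two averaged data laws are within total variation $1/4+n^2/B=1/2$. The two average risks therefore sum to at least $|I_\mu(R)-I_\nu(R)|/2$. ∎

**Lemma 3.** *Suppose $\mu$ is supported in an affine subspace of dimension $s$. Let $k\ge1$ and $R=\log\big(\binom{k+s}{s}+1\big)$. There is a law $\nu$ on the support of $\mu$, with the same moments up to degree $k$, such that*

$$I_\nu(R)=I_\nu(X;Y)=I_\mu(X;Y).$$

*Proof.* Apply Carathéodory's theorem to the nonconstant monomials of degree at most $k$ in $s$ variables, together with the entropy $H(p)$. These are $\binom{k+s}{s}$ continuous functions on a compact set. We obtain a law $\nu$ with at most $e^R$ atoms and the same integrals. It has the same $H(Y)$ and $H(Y|X)$ as $\mu$, and the representation $T=p$ has rate at most $R$ under $\nu$. ∎

### B. The Whole Curve

**Theorem 3 (Lower Bound).** *For all $n,l\ge1$ and $K\ge2$,*

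$$\mathcal E(n,l,K)\ge c\log\Big(1+\frac{K^2}{ld}\Big).$$

*Proof.* First let $l\ge K$, so that $K\le d\le l$. Put $s=\lfloor K/2\rfloor$, $\delta=\sqrt{d/l}$ and $k=\lceil7d\rceil$. For $W$ uniform on $[-1,1]^s$, let $\mu$ be the law of

$$p_{2i-1}=\frac{1+\delta W_i}{2s},\qquad p_{2i}=\frac{1-\delta W_i}{2s},\qquad1\le i\le s.$$

If $K$ is odd, the last label is unused. Take $\nu$ and $R$ from Lemma 3.

Relative to $l$ uniform labels on $\{1,\dots,2s\}$, the likelihood ratio for a given $p$ is

$$\sum_{S\subseteq\{1,\dots,l\}}\ \prod_{i\in S}(2s\,p_{Y_i}-1).$$

The terms are orthogonal, and the term indexed by $S$ has squared norm at most $\delta^{2|S|}$. Terms with $|S|\le k$ have the same average under $\mu$ and $\nu$. The remainder has squared norm at most

$$\sum_{j>k}\binom lj\delta^{2j}\le\sum_{j>k}\frac{d^j}{j!}\le e^{ed-k}\le e^{-4d}.$$

The two label laws are thus within total variation $e^{-2d}$. If $d<l$, then $d\ge\max(2,\log n)$, so this is at most $1/(4n)$. If $d=l$, the remainder is empty. Lemma 2 applies in both cases.

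It remains to separate the curves. Under $\mu$, let $T$ have rate at most $R$, and put $r=E[p|T]$ and $\bar W=E[W|T]$. All entries of $p$ and $r$ are at most $1/s$, so

$$I(X;Y)-I(T;Y)=E\,D(p\|r)\ge E\sum_y(\sqrt{p_y}-\sqrt{r_y})^2\ge\frac{\delta^2}{8s}E|W-\bar W|^2.$$

The Shannon lower bound gives $E|W-\bar W|^2/s\ge\frac2{\pi e}e^{-2R/s}$. Also

$$e^{R/s}\le2e(k+s)/s\le Cd/K.$$

Hence $I_\nu(R)-I_\mu(R)\ge c\,\delta^2K^2/d^2=cK^2/(ld)$, as required.

Now let $l<K$, so that $d=l$. Labels can be discarded, so $\mathcal E(n,l,K)\ge\mathcal E(n,K,K)\ge c$. We may therefore assume that $K/l$ exceeds a large constant.

Put $s=4l$ and $q=\lfloor K/s\rfloor$. Let $\mu$ be the posterior law of the source with input $W$ uniform on $\{1,\dots,q\}^s$ and label $Y=(J,W_J)$, where $J$ is an independent uniform index. Then $I(W;Y)=\log q$. Independence of the $W_i$ gives

$$I(T;Y)=\frac1s\sum_iI(T;W_i)\le\frac{I(T;W)}s.$$

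Apply Lemma 3 with degree $l$ and dimension $K-1$. The label laws coincide, and $R\le\log\binom{l+K}{l}\le l\log(2eK/l)$. Thus, for large $K/l$,

$$I_\nu(R)-I_\mu(R)\ge\log\frac K{8l}-\frac14\log\frac{2eK}l\ge\frac12\log\frac Kl .$$

Lemma 2 finishes the proof. ∎

**Remark 2.** The function $z\log z$ has degree-$l$ approximations on $[0,1]$ with error $O(l^{-2})$; see [15]. So $l$ moments determine $I(X;Y)$ to within $O(K/l^2)$. For $l\ge K$, the uncertainty in the curve is larger by a factor of order at least $K$. The pairs constructed above even have the same $I(X;Y)$.

### C. A Prescribed Rate

The rate $R$ used above can grow with $l$. The next result shows that fixing the rate does not improve the exponent of $l$.

**Theorem 4.** *For each $R>0$ there is $c_R>0$ such that, for all $n$ and $l$, every estimator of the single number $I(R)$ has worst-case expected error at least $c_R/l^2$, even for binary labels.*

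*Proof.* Consider the Chebyshev polynomial defined by $f(\sin^2\theta)=\cos(2l\theta)$. It equals $\prod_{j=1}^l(1-z/z_j)$, where

$$z_j=\sin^2\frac{(2j-1)\pi}{4l}\asymp\frac{j^2}{l^2},\qquad\sum_j\frac1{z_j}=2l^2,\qquad|f'(z_j)|\ge\frac l{\sqrt{z_j}}.$$

Put $a=1/(4l^2)$. Then $a\le z_j/2$, $f(a)\ge1/2$, and $f(-s)\le\sqrt e$ for $0\le s\le a$.

Let $\omega(z)=z(1-z/a)f(z)$, and give each of its $l+2$ roots the weight $w(z)=1/\omega'(z)$. These weights annihilate all polynomials of degree at most $l$. They satisfy

$$w(0)=1,\qquad|w(a)|\le2,\qquad|w(z_j)|\le\frac1{2l^3z_j^{3/2}}\le\frac C{j^3}.$$

In particular, $\sum_z|w(z)|z^2\le l^{-2}$. The identity $z\log z=\int_0^\infty(\frac z{1+s}-1+\frac s{z+s})\,ds$ and the partial fraction expansion of $1/\omega$ give

$$\sum_zw(z)\,z\log z=\int_0^\infty\frac{ds}{(1+s/a)f(-s)}\ge\frac1{16l^2}.$$

The binary entropy satisfies $|H_2(v)+v\log v-v|\le v^2$. Therefore

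$$\Big|\sum_zw(z)H_2(z/32)\Big|\ge\frac1{512l^2}-\frac1{1024l^2}=\frac1{1024l^2}.$$

Let $\mu$ and $\nu$ put masses $\epsilon w(z)_+$ and $\epsilon w(z)_-$, respectively, at the posterior $(z/32,1-z/32)$. Put their remaining masses, which are equal, at $(0,1)$. Since $|w(z_j)|\le Cj^{-3}$, some $\epsilon>0$ depending only on $R$ makes both of them probability laws with entropy at most $R$.

Each curve then equals its $I(X;Y)$ at rate $R$. These two values differ by at least $\epsilon/(1024l^2)$, while the label laws coincide. Apply Lemma 2. ∎

## V. A Debiased Estimator That Attains the Bound

This section replaces the noise in (8) by a narrower noise that still preserves the mean. The construction combines the classical relation between squared Bessel processes of dimensions $0$ and $4$ [17] with a band-limited deconvolution kernel [18]. Positive polynomial operators with a similar purpose appear in approximation theory [19].

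### A. Mean-Preserving Deconvolution

Let $\sigma$ be a radial integrable function on $\mathbb R^4$ with integral one, and fix a unit vector $\mathbf e$. For $a>0$, push the signed measure

$$a\,|w|^{-2}\,\sigma(w-\sqrt a\,\mathbf e)\,dw$$

forward by $w\mapsto|w|^2$, and add an atom at $0$ that makes the total mass one. Call the result $\mathsf S_\sigma(a,\cdot)$, and set $\mathsf S_\sigma(0,\cdot)=\delta_0$. Let $g_t$ be the density of $\mathcal N(0,\frac t2I_4)$.

**Lemma 4.** *These kernels have the following properties.*

*(a) The measure $\mathsf S_\sigma(a,\cdot)$ has total variation norm at most $3\|\sigma\|_1$ and first absolute moment at most $a\|\sigma\|_1$. If $\sigma\ge0$, it is a probability measure with mean $a$.*

*(b) $\mathsf S_\sigma\mathsf S_{\sigma'}=\mathsf S_{\sigma*\sigma'}$ and $\mathsf S_{g_t}=\mathsf P_t$.*

*(c) Let $\sigma,\sigma'$ be the densities of $\zeta,\zeta'$, with $|\zeta|$ stochastically smaller than $|\zeta'|$. Then $\mathsf S_\sigma f\le\mathsf S_{\sigma'}f$ for every smooth convex Lipschitz $f$.*

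*Proof.* By Newton's theorem in $\mathbb R^4$, the average of $|w|^{-2}$ over a sphere centered at $\sqrt a\,\mathbf e$ is at most $1/a$. Since $|\sigma|$ is radial, the part of $\mathsf S_\sigma(a,\cdot)$ on $(0,\infty)$ has norm at most $\|\sigma\|_1$. Part (a) follows.

For Lipschitz $f$, define the bounded radial function $\tilde f(w)=(f(|w|^2)-f(0))/|w|^2$. Then

$$\mathsf S_\sigma f(a)=f(0)+a\,(\tilde f*\sigma)(\sqrt a\,\mathbf e). \tag{11}$$

So $\mathsf S_\sigma$ preserves $f(0)$ and convolves $\tilde f$ with $\sigma$, which gives the first identity in (b). Differentiating (5) gives

$$\int ve^{-\lambda v}\,\mathsf P_t(a,dv)=a(1+\lambda t)^{-2}e^{-\lambda a/(1+\lambda t)}.$$

This equals $a\,Ee^{-\lambda|\sqrt a\,\mathbf e+\zeta|^2}$ for $\zeta\sim g_t$. Thus the probability measures $\mathsf P_t(a,\cdot)$ and $\mathsf S_{g_t}(a,\cdot)$ agree on $(0,\infty)$, and hence everywhere.

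For (c), the function $\tilde f(w)=\int_0^1f'(s|w|^2)\,ds$ is smooth, and its Laplacian is $4f''(|w|^2)\ge0$. Its spherical means therefore increase with the radius. Now use (11). ∎

Fix a nonzero, nonnegative, smooth radial function $b$ supported in the ball of radius $1/2$ in $\mathbb R^4$. Let $\rho$ be the probability density proportional to $|\hat b|^2$. It is a radial Schwartz function with $\rho(0)>0$, and $\hat\rho$ is supported in the unit ball. Put $\rho_h(w)=h^{-2}\rho(w/\sqrt h)$.

**Lemma 5.** *There is an absolute constant $A\ge1$ with the following properties for $0<h\le t$.*

*(a) For every probability measure $\mu$ on $\Delta$ and every $\phi\in\mathcal F_\beta$,*

$$\int\phi\,d\mu\le\int\mathsf S_{\rho_h}^{\otimes K}\phi\,d\mu\le\Psi_\beta(\mu)+AKh.$$

*(b) There is a radial $\sigma$ with integral one such that $\rho_h=g_t*\sigma$ and $3\|\sigma\|_1\le e^{At/h}$.*

*Proof.* The first inequality in (a) is Jensen's. For the second, let $\tau\ge1$ satisfy $\Pr(\tau>s)=s^{-2}$ for $s\ge1$, so that $E\tau=2$. Let $\zeta$ have density $\rho$, and let $\zeta'$ have density $Eg_\tau$.

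For small $s$, we have $\Pr(|\zeta|\le s)\ge cs^4$ and $\Pr(|\zeta'|\le s)\le Cs^4$. For large $s$, we have $\Pr(|\zeta|>s)\le Cs^{-4}$ and $\Pr(|\zeta'|>s)\ge cs^{-4}$. The ratio of the quantile function of $|\zeta|$ to that of $|\zeta'|$ is therefore bounded on $(0,1)$, say by $\sqrt{A_0}$.

Apply Lemma 4(b) and (c) to one coordinate at a time. With $\boldsymbol\tau$ a vector of independent copies of $\tau$, this gives

$$\mathsf S_{\rho_h}^{\otimes K}\phi\le E\,\mathsf P_{A_0h\boldsymbol\tau}\phi .$$

Theorem 1 bounds the integral of the right side by $\Psi_\beta(\mu)+4A_0Kh$.

For (b), define $\hat\sigma(\omega)=\hat\rho(\sqrt h\,\omega)e^{t|\omega|^2/4}$. After a dilation that preserves $\|\sigma\|_1$, this transform becomes $\hat\rho(\omega)e^{(t/h)|\omega|^2/4}$. It is supported in the unit ball, and its derivatives up to order six are bounded by $Ce^{t/h}$. Its inverse transform is thus bounded by $Ce^{t/h}(1+|w|^2)^{-3}$, which is integrable. Since $t/h\ge1$, a large enough $A$ gives (b). ∎

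### B. The Estimator and Its Error

**Algorithm 1 (Debiased MA-IB).**

1. If $d<16AK$, set $\eta=1/(2\max\{K,l\})$ and $\mathsf D\phi=\phi$.
2. Otherwise, set $\eta=l^{-2}$, $t=2/l$ and $h=16AKt/d$, and take $\sigma$ from Lemma 5. Given a histogram $\hat p$, put its $l$ labels in uniformly random order, form $V$ by (8) on the event $N\le l$, and define
$$\mathsf D\phi(\hat p)=E\big[\mathbf 1_{N\le l}\ \mathsf S_\sigma^{\otimes K}\phi(V)\ \big|\ \hat p\,\big].$$
3. For each $\beta>0$, set $\hat\Psi_\beta=\sup_{\phi\in\mathcal F_{\beta,\eta}}\frac1n\sum_i\mathsf D\phi(\hat p_i)$.
4. Return $\hat I(R)=-\hat\Psi_1+\inf_{\beta>0}\{\hat\Psi_\beta+R/\beta\}$.

**Theorem 5 (Minimax Error).** *If $n\ge M^8$, then $d=\min\{l,\log n\}$ and*

$$\mathcal E(n,l,K)\asymp\log\Big(1+\frac{K^2}{ld}\Big).$$

*Algorithm 1 attains this order.*

*Proof.* Since $M\ge2^{\min(l,K-1)}$, we have $\log n\ge\min(l,K)$. This gives the formula for $d$. The lower bound is Theorem 3.

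By (4), the error of Algorithm 1 is at most $2\mathcal D$, where $\mathcal D=E\sup_\beta|\hat\Psi_\beta-\Psi_\beta(\mu)|$. We use $M\ge\max\{K,l\}$ and the Cauchy–Schwarz bound

$$E\|\hat\mu-\mu_l\|_1\le\sqrt{M/n}\le n^{-7/16}. \tag{12}$$

Suppose $d<16AK$. Lemma 1, (2), (10) and (12) give

$$\mathcal D\le\min\{1,K/l\}+C\log(1+K/l)+M^{-7/2}\log(2M)\le C\log(1+K/l).$$

This suffices, because $K/l\le16A\,K^2/(ld)$.

Suppose $d\ge16AK$, so that $h\le t$ and $\eta\le1/(2K)$. Lemma 5(b) gives $(3\|\sigma\|_1)^K\le e^{d/16}$. Put $\Lambda=2e^{d/16}\log l$. For $\phi\in\mathcal F_{\beta,\eta}$, (2) and Lemma 4(a) imply

$$|\mathsf S_\sigma^{\otimes K}\phi(v)|\le\Lambda\|v\|_1 .$$

The variable $\|V\|_1$ has mean one and is independent of the labels, so $|\mathsf D\phi|\le\Lambda$. By Lemma 4(b), $\mathsf P_t\mathsf S_\sigma=\mathsf S_{\rho_h}$. Together with (9), this gives

$$\Big|\int\mathsf D\phi\,d\mu_l-\int\mathsf S_{\rho_h}^{\otimes K}\phi\,d\mu\Big|\le\Lambda e^{-l/6}.$$

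These bounds are uniform in $\phi$ and $\beta$. By Lemmas 1 and 5(a), the supremum of $\int\mathsf S_{\rho_h}^{\otimes K}\phi\,d\mu$ over $\mathcal F_{\beta,\eta}$ lies between $\Psi_\beta(\mu)-2K\eta$ and $\Psi_\beta(\mu)+AKh$. Hence

$$\mathcal D\le\frac{2K}{l^2}+\frac{32A^2K^2}{ld}+\Lambda\big(e^{-l/6}+n^{-7/16}\big).$$

Since $d\le l$, $d\le\log n$ and $n\ge l^8$, the last term is at most $2(e^{-l/10}+l^{-3})\log l\le C/l^2$. Thus $\mathcal D\le CK^2/(ld)$. As $K^2/(ld)\le1$ in this case, the proof is complete. ∎

**Remark 3.** For $l\ge K$, Theorem 3 shows that improving on the order $K/l$ by a large factor $a$ requires $n\ge e^{caK}$ inputs. The full improvement to order $(K/l)^2$, for large $l/K$, requires $n\ge e^{cl}$. This many inputs are also enough, up to the constant in the exponent, because $M\le4^l$.

## VI. Conclusion

This paper has determined how far the use of repeated labels in MA-IB can be improved for arbitrary sources with $K$ label values. With unlimited inputs, estimating the whole IB curve to accuracy $\varepsilon\le1$ takes $\Theta(K/\varepsilon)$ labels per input for the idealized MA-IB estimator, and $\Theta(K/\sqrt\varepsilon)$ for the best estimator. The lower bound holds for every $n$ and is matched when $n\ge M^8$. The minimax error for smaller $n$ is not determined here. Algorithm 1 assumes exact optimization, and no claim is made about its running time.
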